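# On the location of the calibration peak in overparametrized models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clarté, Loureiro, Krzakala and Zdeborová observed that the calibration curve of optimally regularized random features logistic regression has a peak as a function of the width, which they likened to double descent. We ask where this peak is. In each regime we analyse, it is not tied to the interpolation threshold. Let $n$ be the number of samples, $d$ the input dimension, $p$ the width, and $r$ the ratio of the non-linear to the linear variance of the activation. For weak signals and $r<1$, the classifier tuned on the test loss has exactly one peak, at $p\approx(1+r)^2d$, whatever the value of $n/d$. With weak signals and many samples, its optimal temperature converges to a curve whose sign we determine completely and which obeys the sharp bound $4/3$. For a fixed logistic teacher and $n/d\to\infty$, the largest temperature correction over all widths $p\ge d$ is for *under*confidence. It has order $(d/n)^{1/3}$ and occurs at a new scale, $p\asymp n^{1/3}d^{2/3}$, with explicit constants.

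## 1 Introduction

The test error of an unregularized model peaks at the interpolation threshold, the width at which the training data can first be fitted exactly. A well-chosen ridge penalty usually removes this peak. Clarté et al. [1] found that confidence behaves differently. In the random features model, the overconfidence of logistic regression first rises and then falls with the width, even at the optimal penalty. This suggests that calibration remains sensitive to interpolation after the test error has ceased to be.

Their main example cannot test this reading. It has $n=2d$, and noisy labels become separable at $p\approx n/2$, so the interpolation threshold nearly coincides with $p=d$. In their example with $n=10d$, they report no such peak. Which width does the peak follow, and when does it exist?

We answer this question in three limits for the logistic loss, and give exact formulas for the square loss. The overconfidence peak follows the input dimension. With enough data it gives way to a trough of underconfidence, at a width far above $d$ and far below $n$. To leading order, neither tuning of the penalty considered in [1] then produces an extremum at the interpolation threshold.

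**Related work –** Unregularized logistic regression is overconfident in high dimensions [2]. The effect of a ridge penalty was examined in [3] by solving asymptotic equations numerically, and mild underconfidence at the loss-optimal penalty was seen there at small sample sizes. Berta et al. [4] show that the calibration and refinement errors are minimized at different penalties. Temperature scaling [5] and related recalibration methods are analysed in [6–8]. None of these works locates the extrema of calibration as a function of the width.

We build on the exact asymptotics of the random features model [9–14]. The closest precedent in spirit is [15], which separates a peak of the regression loss at $n=d$ from the interpolation peak at $n=p$. Parametrizing by an effective ridge and by degrees of freedom is standard, see [16]. Our Fisher information bound, Lemma A.1(i), adapts a known argument [17, 18].

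**Notation –** We write $\sigma(v)=(1+e^{-v})^{-1}$ and $\sigma_{\tau^2}(v)=\mathbb E\,\sigma(v+\tau Z)$, with $Z\sim\mathcal N(0,1)$. The relation $f\sim g$ means $f/g\to1$, and $f\asymp g$ means that $f/g$ stays between two positive constants.

## 2 Setting

### 2.1 Tuned classifiers and their temperature

Given $n$ samples and a feature map $\boldsymbol\varphi$, let $\hat{\boldsymbol\theta}$ minimize
$$\frac1n\sum_{i=1}^n\log\big(1+e^{-y_i\boldsymbol\theta^\top\boldsymbol\varphi(\mathbf x_i)}\big)+\frac\lambda2\|\boldsymbol\theta\|^2 .$$
On a new input the score is $\omega=\hat{\boldsymbol\theta}^\top\boldsymbol\varphi(\mathbf x)$ and the predicted probability is $\sigma(\omega)$. As in [1], $\lambda_{\rm loss}$ minimizes the test loss $L=\mathbb E\log(1+e^{-y\omega})$, and $\lambda_{\rm error}$ minimizes the misclassification error.

We measure miscalibration by the calibration at level $\ell\in(\frac12,1)$ and by the optimal temperature:
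$$\Delta_\ell=\ell-\mathbb P\big(y=1\mid\sigma(\omega)=\ell\big),\qquad T=\arg\min_{T'>0}\mathbb E\log\big(1+e^{-y\omega/T'}\big).$$
The temperature isolates the miscalibration that temperature scaling removes. We call the classifier *overconfident* if $T>1$ and *underconfident* if $T<1$. We write $T_{\rm loss}$ and $T_{\rm error}$ for its values at the two penalties. Our statements hold for every choice of minimizer.

### 2.2 The random features model

Inputs are $\mathbf x\sim\mathcal N(0,I_d)$. With $z=\boldsymbol\theta_\star^\top\mathbf x$ and $\|\boldsymbol\theta_\star\|=1$, the labels $y\in\{\pm1\}$ satisfy
$$\mathbb P(y=1\mid\mathbf x)=\sigma_{\tau_0^2}(\rho z)=:\tfrac12\big(1+\eta(z)\big).$$
Here $\rho>0$ is the signal strength and $\tau_0\ge0$ is a fixed noise level.

The features are $\boldsymbol\varphi(\mathbf x)=\phi(F\mathbf x)$, where $F\in\mathbb R^{p\times d}$ has independent $\mathcal N(0,1/d)$ entries. The activation is odd and non-linear, with three bounded derivatives and $\mathbb E\phi'(Z)\neq0$. Rescaling $\lambda$, we assume $\mathbb E\phi'(Z)=1$. We let $n,p,d\to\infty$ at fixed ratios and define
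$$\delta=\frac nd,\quad \gamma=\frac pd,\quad r=\mathbb E\phi(Z)^2-1>0,\quad \mu=\mathbb E[yz]=\mathbb E\eta'(z),\quad S=\delta\,\mathbb E\frac{\eta'(z)^2}{1-\eta(z)^2}.$$
Thus $S$ is the Fisher information in the sample per input dimension. The interpolation threshold lies at $\gamma\asymp\delta$, and at $\gamma\approx\delta/2$ for weak signals [10, 19, 20]. We use this fact only to interpret the results.

Given $q\ge m^2$ and $V\ge0$, let $\omega=mz+\sqrt{q-m^2}\,Z$, with $Z$ independent of $(z,y)$. Let $h(v)$ solve $h=\sigma(-v-Vh)$, and set
$$H=-\mathbb E\,h'(y\omega),\qquad G=\mathbb E\,h(y\omega)^2,\qquad M=\mathbb E\Big[\eta'(z)\,\frac{h(\omega)+h(-\omega)}2\Big].$$
Let $\pi_\gamma$ be the Marchenko–Pastur law with mean $1$ and ratio $\gamma$, which is the limiting spectrum of $FF^\top$.

We take the following result as given. It is the empirical risk case of [1, Theorem 3.1], written in the form of [12, Theorem 1]. It was proved for Gaussian covariates in [11, 12] and transferred to random features in [13, 14].

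**Theorem 2.1 (Known asymptotics).** *For $\lambda>0$, the pair $(z,\omega)$ is asymptotically centred Gaussian with $\mathbb Ez\omega=m$ and $\mathbb E\omega^2=q$, where $(m,q,V)$ is the unique solution of*
$$m=\gamma\!\int\!\frac{Mx\,d\pi_\gamma(x)}{\lambda+H(x+r)},\quad q=\gamma\!\int\!\frac{M^2x(x+r)+\frac G\delta(x+r)^2}{(\lambda+H(x+r))^2}\,d\pi_\gamma(x),\quad V=\frac\gamma\delta\!\int\!\frac{(x+r)\,d\pi_\gamma(x)}{\lambda+H(x+r)}.\tag{1}$$
*The same holds for the square loss $\frac12(y-\omega)^2$, with $h(v)=(1-v)/(1+V)$.*

All quantities below refer to this limit, and limits in $\rho$ or $\delta$ are taken afterwards. When minimizing over $\lambda$ we also admit solutions of (1) with $\lambda=0$, if there are any.

## 3 Results

### 3.1 Technical results

Let $\bar u<\min(1,\gamma)$ be the smaller root of $(1-u)(\gamma-u)=ru$. For $u\in[0,\bar u]$, write $t=1-u$ and define
$$D(u)=u\Big(1+\frac rt\Big),\qquad Q(u,\nu)=1+\nu+\frac{t^2+r+\nu\,(t+r/t)^2}{\gamma-u^2}.$$
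Set also $\Theta=uQ$ and $R=u^2Q-2u$.

**Theorem 3.1 (Rational form).** *The solutions of (1) with $\lambda\ge0$ are exactly the solutions, with $u\in(0,\bar u]$, of*
$$m=\frac{uM}{H},\qquad \frac q{m^2}=Q(u,\nu),\qquad \delta VH=D(u),\qquad\text{where }\nu=\frac{G}{\delta M^2}.\tag{2}$$
*The penalty is $\lambda=H\,[\,t(\gamma-u)/u-r\,]$.*

Here $u$ measures how much of the teacher survives shrinkage, $D$ counts degrees of freedom per input dimension, and $\nu$ is a noise-to-signal ratio. Freezing $\nu$ gives two curves that can be analysed exactly.

**Theorem 3.2 (Temperature curves).** *Fix $r,S>0$ and set $\nu=1/S$.*

*(a) The function $R$ has exactly one critical point $u\in(0,\bar u)$, which is its minimizer. The value $\mathcal T_{\rm loss}(\gamma,S)$ of $\Theta$ at this point satisfies*
$$\mathcal T_{\rm loss}-1=\frac{u^2}{S\gamma}\Big(1-\frac{r^2}{(1-u)^3}\Big).\tag{3}$$

*(b) With $w_\gamma=\min(\gamma,1/\gamma)^{1/2}$,*
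$$\mathcal T_{\rm loss}<1+\frac{w_\gamma}{2+w_\gamma}\le\frac43 .$$
*At $\gamma=1$, the supremum of $\mathcal T_{\rm loss}$ over $r$ and $S$ equals $4/3$.*

*(c) If $\mathcal T_{\rm loss}\ge1$ and $\gamma\ge(1+r)\big(1+\frac r{1+S}\big)$, then $\partial_\gamma\mathcal T_{\rm loss}<0$. In particular, every overconfidence peak has $\gamma<(1+r)^2$.*

*(d) If $r\ge1$, then $\mathcal T_{\rm loss}<1$ at every width. If $r<1$, then $Q$ has exactly one critical point in $(0,\bar u)$, which is its minimizer, and the value $\mathcal T_{\rm error}$ of $\Theta$ there is strictly decreasing in $\gamma$. In this case $\mathcal T_{\rm loss}-1$ and $\mathcal T_{\rm error}-1$ both have the sign of $\gamma_0-\gamma$. Here, with $b=r^{1/3}$,*
$$\gamma_0=(1-b^2)^2+\frac{b^2(1-b^2)(1+b)(1+b+Sb)}{(1+S)b^2-1}$$
*if $(1+S)b^2>1$, and $\gamma_0=\infty$ otherwise.*

**Proof idea:** The function $Q$ satisfies a first-order differential identity that turns stationarity into (3). Together with $\gamma+1\ge2\sqrt\gamma$, this gives $\Theta<4/3$ at every critical point. That bound in turn makes every critical point a strict minimum, so there is only one. See Appendix B.

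**Theorem 3.3 (The curves describe tuned classifiers).**

*(a) For the logistic loss, let $\rho\to0$ and $\delta\to\infty$ with $S$ fixed. Then $T_{\rm loss}\to\mathcal T_{\rm loss}$ uniformly on $\gamma\ge\varepsilon$, for every $\varepsilon>0$. If $r<1$, then $T_{\rm error}\to\mathcal T_{\rm error}$ uniformly for $\gamma$ in compact subsets of $(0,\infty)$.*

*(b) For the square loss, take any $\rho,\delta,\gamma$. Suppose that the test risk $\mathbb E(y-\omega)^2$ attains its minimum $\mathcal R$ at some $\lambda>0$. At this penalty, the temperature minimizing $\mathbb E(y-\omega/T)^2$ equals $\mathcal T_{\rm loss}(\gamma,\delta\mu^2/\mathcal R)$ exactly.*

The range $\gamma\ge\varepsilon$ in (a) includes the interpolation threshold.

**Intuition for the two signs –** A single penalty must set both the norm and the direction of the estimator. An uneven feature spectrum distorts the direction under shrinkage, which favours a small penalty and hence overconfidence. The non-zero spectrum of $FF^\top$ is most uneven at $p=d$. On the other hand, the non-linear part of the features acts as noise, which favours a large penalty and hence underconfidence. These two effects correspond to the two terms in (3).

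### 3.2 The peak at weak signal

The next theorem keeps $n/d$ fixed, so the interpolation threshold can be placed at any multiple of $d$.

**Theorem 3.4 (Location of the peak).** *Fix $\delta$ and $r$. As $\rho\to0$, we have $S\asymp\rho^2$ and, uniformly in $\gamma\in(0,\infty)$,*
$$T_{\rm loss}=1+S\,\frac{(1-r^2)\,\gamma}{\big(\gamma+(1+r)^2\big)^2}+O(\rho^4).$$
*Fix also $\ell\in(\frac12,1)$. If $r<1$ and $\rho$ is small enough, then $T_{\rm loss}$ and $\Delta_\ell(\lambda_{\rm loss})$ are each strictly increasing and then strictly decreasing in $\gamma$. Each has its maximum at*
$$p/d=(1+r)^2+O(\rho^2).$$
*If $r>1$, the directions are reversed and this point is a minimum.*

For the erf activation, $1+r=\frac32\arcsin\frac23$, so $(1+r)^2\approx1.198$. At $n/d=2$ this gives $p/n\approx0.60$. The $\lambda_{\rm loss}$ curve in Figure 1 of [1] peaks at $p/n\approx0.59$, whereas the unregularized curve peaks at $0.50$. At $n/d=10$ their plot begins at $p=d$, so by Theorem 3.2(c) one expects to see only the descending side, as they do. These comparisons are illustrations, since both plots use $\rho=1$.

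### 3.3 Trade-off between accuracy and calibration

In the main example of [1], tuning for accuracy gives overconfidence at every width. Theorem 3.2(d) says when this happens in the limit of Theorem 3.3(a). For $r<1$, it happens exactly when
$$S\le r^{-2/3}-1,$$
which is about $3.8$ for erf. With more information, both tunings pass from overconfidence to underconfidence at the same width $\gamma_0$. There both minimizers equal $1-r^{2/3}$, so the most accurate classifier needs no temperature scaling.

### 3.4 Abundant data and the cube-root width

We now fix the signal and let $n/d$ grow. Take $\tau_0=0$ and define
$$H_\star=\mathbb E\sigma'(\rho Z),\qquad A=\frac{H_\star}{\mathbb E[Z^2\sigma'(\rho Z)]},\qquad K=\frac{\rho^2A^2}{H_\star}\,\mathbb E[Z^2\sigma'(\rho Z)^2].$$
In this case $S=\rho^2H_\star\delta$.

**Theorem 3.5 (Cube-root law).** *Fix $\rho,r>0$ and $\varepsilon\in(0,1)$, take $\tau_0=0$, and let $\delta\to\infty$.*

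*(a) Uniformly for $\varepsilon\delta^{1/3}\le\gamma\le\delta/\varepsilon$,*
$$1-T_{\rm loss}\sim\frac{Ar\zeta}\gamma,\qquad\text{where }\zeta>0\text{ solves }\ \zeta(1+\zeta)^3=\frac{\gamma^3}{Ar^2S}.$$

*(b) Let $\gamma_\star=(54Ar^2S)^{1/3}$. Then*
$$\sup_{\gamma\ge1}|T_{\rm loss}-1|\sim\frac{2Ar}{\gamma_\star}.$$
*Any widths attaining this supremum up to a factor $1+o(1)$ satisfy $\gamma\sim\gamma_\star$.*

*(c) Uniformly for $\varepsilon\le p/n\le1/\varepsilon$,*
$$1-T_{\rm loss}\sim\frac{A^{3/4}\sqrt r}{(S\gamma)^{1/4}},\qquad 1-T_{\rm error}\sim\frac{A\sqrt r}{(S+K\gamma)^{1/4}}.$$
*For both tunings and fixed $\ell$, we have $\Delta_\ell\sim\ell(1-\ell)\,\sigma^{-1}(\ell)\,(T-1)$ in this range.*

Around the interpolation threshold both classifiers are therefore underconfident, and their leading-order calibration curves are strictly monotone. Tuning for accuracy raises the miscalibration there from order $(d/n)^{1/2}$ to order $(d/n)^{1/4}$.

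## 4 Conclusion

Once the penalty is tuned on the test loss, the extrema of miscalibration that we can locate lie at two widths. Overconfidence peaks at $p\asymp d$. With abundant data, underconfidence peaks at $p\asymp n^{1/3}d^{2/3}$. Neither follows the interpolation threshold, so the non-monotonicity discovered in [1] is distinct from double descent in these regimes.

**Limitations:** For the logistic loss we need a weak signal or a large $n/d$. We do not determine the curve when both $\rho$ and $n/d$ are of order one, and in particular we do not locate the shallow peak that [1] finds there for $\lambda_{\rm error}$. Theorem 3.5(b) concerns the temperature, whereas $\Delta_\ell$ also contains a mismatch of the link function that no temperature removes. We do not treat the Bayesian classifiers of [1].

# Appendix

## A The self-consistent equations

### A.1 Proof of Theorem 3.1

Put $\kappa=\lambda/H$ and define
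$$u=\gamma\!\int\!\frac{x\,d\pi_\gamma}{x+r+\kappa},\qquad B=\gamma\!\int\!\frac{x(x+r)\,d\pi_\gamma}{(x+r+\kappa)^2},\qquad D_j=\gamma\!\int\!\Big(\frac{x+r}{x+r+\kappa}\Big)^jd\pi_\gamma .$$
Then (1) reads $m=uM/H$, $q=(M/H)^2(B+\nu D_2)$ and $\delta VH=D_1$.

The transform $g=\int(x+s)^{-1}d\pi_\gamma$ satisfies the Marchenko–Pastur equation $\gamma sg^2+(s+1-\gamma)g=1$. At $s=r+\kappa$ we have $u=\gamma(1-sg)$, so this equation becomes
$$(r+\kappa)u=t(\gamma-u).$$
Hence $u$ decreases from $\bar u$ to $0$ as $\kappa$ runs over $[0,\infty)$, and $du/d\kappa=-u^2/(\gamma-u^2)$. It follows that
$$B=u+\kappa\frac{du}{d\kappa}=u^2\Big(1+\frac{t^2+r}{\gamma-u^2}\Big),\qquad D_1=u+\frac{r(\gamma-u)}{r+\kappa}=D(u),$$
$$D_2=D_1+\kappa\frac{dD_1}{d\kappa}=D-(u-B)\Big(1+\frac r{t^2}\Big)=u^2\Big(1+\frac{(t+r/t)^2}{\gamma-u^2}\Big).$$
Thus $B+\nu D_2=u^2Q$, and every step is reversible. ∎

The integrals also show that $B\le u$ and $D_2\le D\le\gamma$, with equality at $u=\bar u$. Therefore
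$$u^2Q\le u+\nu D,\qquad \Theta(\bar u)=1+\nu\gamma/\bar u.\tag{4}$$

### A.2 Loss, temperature and calibration

Write $a=\sqrt q$ and $c=m/a$, so that $c=Q^{-1/2}$ at a solution. The misclassification error is
$$\tfrac12-\tfrac12\,\mathbb E\Big[\eta(z)\operatorname{erf}\Big(cz/\sqrt{2(1-c^2)}\Big)\Big],$$
which is strictly decreasing in $c$. Hence $\lambda_{\rm error}$ minimizes $Q$.

Let $\Lambda(a)=\mathbb E\log(2\cosh(aZ/2))$ and $H_0(a)=\mathbb E\sigma'(aZ)$. Then
$$L=\Lambda(a)-\mu ca/2,\qquad \Lambda'(a)=aH_0(a),\qquad \Lambda''(a)=\mathbb E[Z^2\sigma'(aZ)]>0 .$$
Since $\Lambda'(\infty)=\frac12\mathbb E|Z|>\mu/2$, the equation $\Lambda'(N)=\mu c/2$ has a unique solution $N(c)$, and $T=a/N(c)$. Substituting $a=uM/(Hc)$ gives
$$\frac{\Lambda'(TN(c))}{\Lambda'(N(c))}=\Theta\,Y,\qquad Y:=\frac{2MH_0(a)}{\mu H}.\tag{5}$$
Conditioning $z$ on $\omega$ gives
$$\Delta_\ell=\ell-\sigma_{\tau_0^2+\rho^2(1-c^2)}\Big(\frac{\rho m}q\,\sigma^{-1}(\ell)\Big).\tag{6}$$
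Finally, $\Lambda(a)-\log2=a^2/8+O(a^4)$, and $(\Lambda(a)-\log 2)/a$ is increasing. Hence, for small $\rho$,
$$L\le\log2\quad\Longrightarrow\quad a\le C\mu c.\tag{7}$$

### A.3 A priori bounds

**Lemma A.1.** *Fix $r,\tau_0,\rho_0$. The following hold with constants independent of $\delta$, $\gamma$ and $\rho\in(0,\rho_0]$.*

*(i) Every solution has $\nu\ge1/S$, $\ r/t\le r+\delta$ and $\delta VM=m(1+r/t)$.*

*(ii) For bounded $a$, both $VH$ and $VM/\mu$ are at least a positive constant times $\min(V,1)$, and $VM/\mu\to\infty$ as $V\to\infty$. If also $V\le1$, then $H,G,M/\mu\asymp1$ and*
$$H=H_0(a)+O(V),\quad M/\mu=\tfrac12+O(V),\quad G=\mathbb E\sigma(-y\omega)^2+O(V),\quad Y=1+O(V).$$

*(iii) There is $\varepsilon_0>0$ such that every $u\in(0,\bar u]$ with $D(u)\le\varepsilon_0\delta$ occurs in a solution. Every solution with such a $u$ has $a\le C$ and $V\le CD(u)/\delta$.*

*(iv) The test loss attains its minimum, which is below $\log2$.*

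*Proof.* We use throughout that $0<h<1$ and
$$-h'=\frac{h(1-h)}{1+Vh(1-h)}.$$

(i) Given $(z,\omega)$, the conditional mean of $h(y\omega)^2$ is at least $\frac14(1-\eta^2)(h(\omega)+h(-\omega))^2$. Cauchy–Schwarz then gives $M^2\le GS/\delta$, that is, $\nu\ge1/S$. Next, $VH<1$ gives $D<\delta$, so $r/t=r+ru/t\le r+\delta$. The last identity follows from (2).

(ii) The product $Vh(v)$ increases to infinity with $V$. Also $1-h(v)\ge\sigma(v)$, and $h(v)\ge\sigma(-v-1)$ when $V\le1$. So on bounded sets of $v$, both $Vh$ and $Vh(1-h)$ are at least a constant times $\min(V,1)$. The weight $\eta'(z)/\mu$ in $M/\mu$ has mean one and is uniformly bounded, so $\omega$ is tight under the weighted law as well. This proves the lower bounds. The expansions follow from $|h(v)-\sigma(-v)|\le V/4$.

(iii) *Existence.* Choose $a_0$ with $\Lambda'(a_0)>\sup_{\rho\le\rho_0}\mu/2$. On the box $[0,a_0]\times[0,1]\times[0,V_0]$, consider the continuous map
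$$(a,c,V)\longmapsto\Big((\Lambda')^{-1}\big(\tfrac\mu2Yu\sqrt Q\big),\ Q^{-1/2},\ \frac{D(u)}{\delta H}\Big),\qquad Q=Q\Big(u,\frac G{\delta M^2}\Big).$$
By (4) and (ii), $\mu^2u^2Q\le\mu^2+C\varepsilon_0$ and $Y\le1+CV_0$. If we choose $V_0$ small and then $\varepsilon_0$ small, the map sends the box into itself. Brouwer's theorem gives a fixed point, which solves (2).

*Bounds.* Take any solution with this $u$. Put $v=y\omega$ and $\tilde v=v+Vh(v)$, so that $h(v)=\sigma(-\tilde v)$ and $\tilde v$ increases with $v$. Gaussian integration by parts, (2) and (4) give
$$\mathbb E[\tilde v\,\sigma(-\tilde v)]=mM-qH+VG=\frac{M^2}H\big(u-u^2Q+\nu D\big)\ge0 .$$
The integrand is at most $1/e$ for $\tilde v\ge0$ and at most $-|\tilde v|/2$ for $\tilde v<0$. Hence the negative part of $\tilde v$ has mean at most $1$.

Both labels have probability bounded below when $|z|\le3$. So $v$ lies in each of $(-\infty,-a]$ and $[-a,-a/2]$ with probability at least some constant $p_0>0$. The first interval forces $\tilde v\ge-1/p_0$ at $v=-a$. On the second interval we therefore have
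$$Vh(1-h)\ge(a/2-1/p_0)\,\sigma(-1/p_0).$$
If the right side were at least $1$, then $D/\delta=VH\ge p_0/2$, which is impossible for $\varepsilon_0<p_0/2$. Thus $a\le C$. For small $\varepsilon_0$, (ii) and $VH=D/\delta$ now give $V\le CD/\delta$.

(iv) Fix all parameters. For small $u$, (iii) gives solutions with $m\asymp u$ and $q=O(u^2)$, and hence with $L<\log2$. On the solutions with $L\le\log2-\varepsilon$, the norm $a$ is bounded and $m$ is bounded below. By (i), $VM$ is bounded, so $V$ is bounded by (ii). Then $u=mH/M$ is bounded below. This set of solutions is therefore compact. ∎

## B Proof of Theorem 3.2

Let $E(u)=1-r^2/t^3$, which is strictly decreasing and less than $1$. We have
$$(\gamma-u^2)Q=(1+\nu)(\gamma+1-2u)+r(1+2\nu)+\nu r^2/t^2.\tag{8}$$
Set $\psi=\nu u^2E/\gamma$, $\ \Phi=\Theta-1-\psi$ and $\Psi=\Theta-1-\nu E$. Differentiating (8) gives
$$Q_u=\frac{2\Psi}{\gamma-u^2},\qquad R_u=2(\Theta-1)+u^2Q_u=\frac{2\gamma\,\Phi}{\gamma-u^2}.\tag{9}$$
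So (3) holds at every critical point of $R$.

**Step 1: the bound in (b).** Take a critical point with $\Theta>1$, and put $w=u/\sqrt\gamma<w_\gamma$. By (3), $\nu>(\Theta-1)/w^2$. By (8) and $\gamma+1\ge2\sqrt\gamma$,
$$\Theta>(1+\nu)\frac{2w}{1+w}>\frac{2(w^2+\Theta-1)}{w(1+w)} .$$
This rearranges to $\Theta(2+w)(1-w)<2(1-w^2)$, that is, $\Theta<1+w/(2+w)$. The bound therefore holds at every critical point.

**Step 2: uniqueness in (a).** At a critical point, $R_u=0$ gives $u\Theta_u=2-\Theta$. Also $u\psi_u<2\psi=2(\Theta-1)$. Hence
$$u\Phi_u>4-3\Theta>0 .$$
Moreover $\Phi(0)=-1$, and $\Phi(\bar u)>0$ by (4). So $\Phi$ has exactly one zero, and it minimizes $R$.

**Step 3: sharpness in (b).** Take $\gamma=1$ and fix $u\in(0,1)$. The equation $\Phi=0$ is affine in $\nu$. As $r\to0$, we have $\bar u\to1$, and the solution tends to $\nu=1/(u(u+2))$. Then $\Theta\to1+u/(u+2)$, which approaches $4/3$ as $u\to1$.

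**Step 4: part (c).** Implicit differentiation of $\Phi=0$ gives $\Phi_u\,\partial_\gamma\mathcal T_{\rm loss}=\Theta_u\psi_\gamma-\Theta_\gamma\psi_u$. Since $\psi_\gamma=-\psi/\gamma$, $\Theta_\gamma<0$ and $u\psi_u<2\psi$,
$$\Phi_u\,\partial_\gamma\mathcal T_{\rm loss}<-\frac\psi{u\gamma}\,(u\Theta_u+2\gamma\Theta_\gamma).$$
The operator $u\partial_u+2\gamma\partial_\gamma$ annihilates $w$. Applying it to $u/\gamma$ times (8) yields
$$(\gamma-u^2)\,\frac{u\Theta_u+2\gamma\Theta_\gamma}u=(1+\nu)(\gamma-1)-r(1+2\nu)-\nu r^2\,\frac{3t-2}{t^3}.$$
Since $t^3-3t+2=(1-t)^2(t+2)\ge0$, the right side is at least $(1+\nu)\gamma-(1+r)-\nu(1+r)^2$. This is non-negative under the assumption on $\gamma$. As $\psi=\mathcal T_{\rm loss}-1\ge0$, the claim follows.

**Step 5: part (d).** If $r\ge1$, then $E<0$ on $(0,\bar u)$ and (3) applies.

Let $r<1$. Then $\Psi(0)<0$, and $\Psi(\bar u)>0$ by (4). At any zero of $\Psi$, (9) gives $\Psi_u=Q-\nu E'>0$. So the zero is unique and minimizes $Q$. It increases with $\gamma$ because $\Psi_\gamma<0$, and hence $\mathcal T_{\rm error}=1+\nu E$ strictly decreases.

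Each of the two temperatures minus one has the sign of $u_0-u$ at the corresponding minimizer $u$, where $u_0=1-b^2$ is the zero of $E$. As $\gamma$ grows, $\bar u$ increases from $0$ to $1$. While $\bar u\le u_0$, both temperatures exceed $1$. Afterwards, both signs equal the sign of
$$\Phi(u_0)=\Psi(u_0)=\Theta(u_0)-1.$$
This quantity is positive when $\bar u=u_0$, by (4), and decreases strictly in $\gamma$ to $u_0(1+\nu)-1$. It therefore vanishes at some width exactly when $(1+S)b^2>1$. Solving $\Theta(u_0)=1$ for $\gamma$ gives $\gamma_0$. ∎

## C Proof of Theorem 3.3

**Logistic loss.** Since $S=\delta\mu^2(1+O(\rho^2))$, we have $\delta\mu^2\to S$. Consider solutions with bounded $D(u)$. Lemma A.1 and (4) give
$$V\to0,\qquad q\le\frac{M^2+GD/\delta}{H^2}\to0 .$$
Hence $H,G\to\frac14$, $M/\mu\to\frac12$ and $\nu\to1/S$. Also $m\sim2\mu u$ and $N(c)\sim2\mu c$. Therefore, uniformly over these solutions,
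$$T\sim\Theta,\qquad \frac{2(L-\log2)}{\mu^2}=R(u,1/S)+o(1).\tag{10}$$

It suffices to consider sequences along which $\gamma$ converges in $(0,\infty]$. Suppose first that the limit is finite. Since $D\le\gamma$, every $u\in(0,\bar u]$ occurs and (10) covers all solutions. The limiting functions $R$ and, for $r<1$, $Q$ are continuous on $[0,\bar u]$ and have unique interior minimizers. So near-minimizers of $Q$ lie in a compact set of solutions, and $\lambda_{\rm error}$ exists. The minimizing values of $u$ converge, and so do the temperatures.

Now suppose $\gamma\to\infty$. By (7), a minimizer of the loss satisfies
$$\frac{2(L-\log2)}{\mu^2}=c^2\big[(T-1)^2-1\big]+o(1).$$
Lemma A.1(i) gives $c^2\le1/(1+\nu)\le S/(1+S)$. A solution with $u=S/(1+S)$ has bounded $D$, and by (10) its normalized loss tends to $-S/(1+S)$. Comparing the two forces $T_{\rm loss}\to1$. The same comparison, applied to $R=[(\Theta-1)^2-1]/Q$, gives $\mathcal T_{\rm loss}\to1$.

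**Square loss.** The proof of Theorem 3.1 does not use the form of $h$. Here $H=1/(1+V)$, $M=\mu H$ and $G=H^2\,\mathbb E(y-\omega)^2$. Thus $m=\mu u$, the temperature is $q/(\mu m)=\Theta$, and the test risk is
$$\delta\mu^2\nu=1+\mu^2R(u,\nu).$$
Since $H=1-D/\delta$, positive penalties correspond to the open set of $u\in(0,\bar u)$ with $D(u)<\delta$. On this set $R_\nu=D_2<\delta$, so the last display defines a smooth function $\nu(u)$. At a minimizer $\nu'(u)=0$, which gives $R_u=0$. Theorem 3.2(a) now applies with $1/\nu=\delta\mu^2/\mathcal R$. ∎

## D Proof of Theorem 3.4

Let $S_0=\delta\mu^2=S+O(\rho^4)$, and introduce
$$\chi=\frac\gamma{\gamma+(1+r)^2},\qquad u=S_0\chi U,\qquad \tilde M=\frac M\mu,\qquad \tilde\nu=\frac G{\tilde M^2},\qquad W=\frac{U\tilde M}{2H}.$$

**Step 1: localization.** Since $(t+r/t)^2\ge4r$, Lemma A.1(i) gives $Q\ge(1+4r/\gamma)/S$, and so $c^2\le CS_0\chi$. At a minimizer of the loss, (7) gives $a=O(\rho^2)$ and $m\le C\mu S_0\chi$. Lemma A.1(i) then gives $V\tilde M=O(\rho^2)$, so $V=O(\rho^2)$ by Lemma A.1(ii). Finally $u=mH/M\le CS_0\chi$. Thus $(m,q,V)\to0$ and $U\le C_0$, uniformly in $\gamma$. We may take $C_0>2$.

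**Step 2: a smooth chart.** In these variables, (2) becomes
$$m=2\mu S_0\chi W,\qquad q=4\mu^2S_0\chi W^2\tilde Q,\qquad V=\mu^2\chi U\,\frac{1+r/t}H,\tag{11}$$
where
$$\tilde Q=S_0\chi Q=\chi(S_0+\tilde\nu)+(1-\chi)\,\frac{S_0(t^2+r)+\tilde\nu(t+r/t)^2}{(1+r)^2-\chi(1-\chi)S_0^2U^2}.$$

The functions $H,G,\tilde M$ are Gaussian averages of smooth functions with bounded derivatives. They are therefore smooth in $(\rho,m,q-m^2,V)$ up to the boundary, and extend smoothly to a neighbourhood of the origin.

At $\rho=0$ the right sides of (11) vanish identically. The implicit function theorem gives a unique small solution, smooth in $(\rho,\chi,U)$ for small $\rho$ and $(\chi,U)\in[0,1]\times[0,C_0]$. It satisfies $m=O(\rho^3)$, $q=O(\rho^4)$ and $V=O(\rho^2)$. For $\rho,U>0$ and $0<\chi<1$ it has $q\ge m^2$, $V>0$ and $u<\bar u$, so it solves (1). By Step 1, every minimizer lies in this chart.

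A smooth function that is $O(\rho^k)$ on the chart has $(\chi,U)$-derivatives that are also $O(\rho^k)$. The remainders below may therefore be differentiated.

**Step 3: expansion.** At $m=q=0$ we have $G=h(0)^2$ and $\tilde M=h(0)$, so $\tilde\nu=1$ for all $V$ and $\rho$. At $\rho=0$ the label is independent of $z$, so $\tilde\nu$ does not depend on $m$ at fixed $q$. Hence
$$\tilde\nu=1+O(\rho m)+O(q)=1+O(\rho^4).$$
Since $W=U(1+O(\rho^2))$, we may use $W$ as a coordinate in place of $U$. With $\beta=(1-r)/(1+r)$,
$$\tilde Q=1+S_0\Big(\chi+\frac{1-\chi}{1+r}\Big)-2\beta S_0\,\chi(1-\chi)\,W+O(\rho^4),$$
$$\frac{2(L-\log2)}{\mu^2S_0\chi}=W^2\tilde Q-2W+O(\rho^4).$$
The last function extends smoothly to the chart, because $\Lambda(\sqrt q)-\log2$ is $q/8$ times a smooth function of $q$ equal to $1$ at $0$. For small $\rho$ it is strictly convex in $W$, with a unique minimizer $W=1+O(\rho^2)$ that is smooth in $(\rho,\chi)$. Stationarity gives
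$$W\tilde Q=1-\tfrac12W^2\tilde Q_W+O(\rho^4)=1+\beta S_0\,\chi(1-\chi)+O(\rho^4).$$

**Step 4: conclusion.** The definition of $N$ and (11) give
$$T=\frac q{2\mu m}\cdot4H_0(N(c))=W\tilde Q\cdot4H_0(N(c)).$$
The last factor is a smooth function of $\mu^2c^2=\mu^2S_0\chi/\tilde Q=O(\rho^4)$, equal to $1$ at $0$. Therefore
$$T_{\rm loss}=1+\beta S_0\,\chi(1-\chi)+O(\rho^4)\quad\text{in }C^2[0,1],$$
which is the stated formula.

In (6) we have $\rho^2c^2=O(\rho^4)$ and $\rho m/q=(\rho/2\mu)/(W\tilde Q)$, where $\rho/2\mu$ is smooth and even in $\rho$ with a positive limit. Hence
$$\Delta_\ell=\Delta^0_\ell(\rho)+C_\ell\,\beta S_0\,\chi(1-\chi)+O(\rho^4)\quad\text{in }C^2[0,1],$$
with $C_\ell>0$ and $\Delta_\ell^0$ independent of $\chi$.

For small $\rho$, both functions are thus strictly concave in $\chi$ if $r<1$, and strictly convex if $r>1$. Their critical points are at $\chi=\frac12+O(\rho^2)$, that is, at $\gamma=(1+r)^2+O(\rho^2)$. ∎

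## E Proof of Theorem 3.5

Here $\eta'(z)=2\rho\sigma'(\rho z)$, $\mu=2\rho H_\star$ and $N(1)=\rho$. We assume $\gamma\ge1$, so $\bar u$ is bounded below. Uniform statements are proved along arbitrary sequences.

### E.1 Excess loss

Put $k=\bar u-u\ge0$ and $P=Q-1/\bar u$. Using $1+\gamma+r=\bar u+\gamma/\bar u$, we obtain
$$P=\frac{k^2}{\bar u(\gamma-u^2)}+\nu\Big(1+\frac{(t+r/t)^2}{\gamma-u^2}\Big),\qquad \Theta-1=-\frac k{\bar u}+uP.\tag{12}$$
By Lemma A.1(i), every solution satisfies
$$P\ge\frac1S+\frac{k^2}\gamma+\frac{r^2}{S\gamma t^2}.\tag{13}$$
Also $t-k=1-\bar u=r\bar u/(\gamma-\bar u)$, which is $\sim r/\gamma$ as $\gamma\to\infty$.

Let $\mathcal E=L-\min_{a'}[\Lambda(a')-\mu\sqrt{\bar u}\,a'/2]$. The subtracted term does not depend on $\lambda$. Writing $N=N(c)$,
$$\mathcal E=\big[\Lambda(a)-\Lambda(N)-\Lambda'(N)(a-N)\big]+\frac\mu2\int_c^{\sqrt{\bar u}}N(c')\,dc'.$$
Both terms are non-negative. By Taylor expansion, $\mathcal E\asymp(T-1)^2+P$ whenever either side tends to zero. If in addition $\gamma\to\infty$, then
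$$\mathcal E\sim\frac{\rho^2H_\star}2\Big[\frac{(T-1)^2}A+P\Big].\tag{14}$$

### E.2 A cancellation

We claim that $Y=1+o(V)$ as $(a,c,V)\to(\rho,1,0)$. Since $Y=1$ at $V=0$ and $\partial_VY$ is continuous, it suffices to show that $\partial_VY=0$ at the limit point.

At that point $\omega=\rho z$, $H=G=H_\star$, $M=\rho H_\star$ and $\partial_Vh(v)=-\sigma(-v)\sigma'(v)$. Therefore
$$\partial_VM=-\rho\,\mathbb E\sigma'(\omega)^2,\qquad \partial_VH=-\mathbb E\sigma'(\omega)^2+\mathbb E[\sigma(-y\omega)\sigma''(y\omega)].$$
Given $\omega$, the last integrand has mean $\sigma(\omega)\sigma(-\omega)[\sigma''(\omega)+\sigma''(-\omega)]=0$. So $\partial_V(M/H)=0$, which proves the claim.

Now suppose that $\gamma\to\infty$ and that $k$, $P$ and $D/\delta$ tend to zero. Lemma A.1, (5) and (12) give $(a,c,V)\to(\rho,1,0)$. Since $\rho\Lambda''(\rho)/\Lambda'(\rho)=1/A$, we conclude that
$$\nu\sim1/S,\qquad T-1=-(A+o(1))\,k+O(P)+o(V).\tag{15}$$

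### E.3 Proof of (a)

Let $s=(\gamma\delta)^{-1/4}$. In the stated range, $1/\gamma=O(s)$ and $1/\delta=O(s^2)$. Call a sequence of solutions *regular* if $t\asymp s$.

Along a regular sequence, $k=O(s)$ and $D=O(1/s)$. Lemma A.1 gives $V=O(1/(\delta s))=O(s)$ and $\nu=O(1/\delta)$, so $P=O(s^2)$ by (12). Then (12), (14) and (15) give $T-1=-Ak+o(s)$ and
$$\frac{2\mathcal E}{\rho^2H_\star}=\frac1S+J(k)+o(s^2),\qquad J(k)=Ak^2+\frac{r^2}{S\gamma\,(k+r/\gamma)^2}.$$
The function $J$ is $2A$-strongly convex on $[0,\infty)$. Its minimizer solves $k(k+r/\gamma)^3=r^2/(AS\gamma)$, so it equals $k_\star=r\zeta/\gamma\asymp s$. By Lemma A.1(iii) there is a solution with $k=k_\star$. It is regular and has $\mathcal E=O(s^2)$.

A minimizer of the loss therefore has $P=O(s^2)$ and $T-1=O(s)$. By (13), $t$ is at least a constant times $s$, so $V=O(s)$ by Lemma A.1(iii). Then (5) gives $\Theta-1=O(s)$, and (12) gives $k=O(s)$. So the minimizer is regular.

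Comparing its loss with that of the solution at $k_\star$ gives $J(k)\le J(k_\star)+o(s^2)$. By strong convexity $k=k_\star+o(s)$, and hence $1-T_{\rm loss}\sim Ak_\star$. ∎

### E.4 Proof of (b)

For $1\le\gamma\le\varepsilon\delta^{1/3}$, compare with a solution having $u=\bar u$. There $D=\gamma$ and $k=0$, so $V$, $P$ and $T-1$ are all $O(\gamma/\delta)$, by Lemma A.1, (4) and (5). Thus the minimum of $\mathcal E$ is $O(\gamma/\delta)$, and
$$|T_{\rm loss}-1|\le C\sqrt\varepsilon\,\delta^{-1/3},$$
with $C$ independent of $\varepsilon$.

For $\gamma\ge\delta$, compare with a solution having $t=\delta^{-1/2}$. There $V$ and $T-1$ are $O(\delta^{-1/2})$, and $P=O(1/\delta)$. Hence $|T_{\rm loss}-1|=O(\delta^{-1/2})$.

Between these ranges (a) applies, and
$$\frac{Ar\zeta}\gamma=\frac{Ar}{(Ar^2S)^{1/3}}\cdot\frac{\zeta^{2/3}}{1+\zeta}.$$
The last factor vanishes at $0$ and at $\infty$, and has its unique maximum at $\zeta=2$. This corresponds to $\gamma^3=54Ar^2S$. Taking $\varepsilon$ small proves (b). ∎

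### E.5 Proof of (c)

Now $\gamma\asymp\delta$. The formula for $T_{\rm loss}$ follows from (a), because $\zeta\to\infty$.

The penalty $\lambda_{\rm error}$ minimizes $P$. Consider solutions with $t\asymp\delta^{-1/4}$, which exist by Lemma A.1(iii). They have $k\sim t$, $V=O(\delta^{-3/4})=o(t^2)$ and $P=O(1/\delta)$. Hence $1-c^2=O(1/\delta)$, and $T-1\sim-At$ by (15). It follows that
$$\omega-\rho z=-(1+o(1))\,\rho At\,z+O(\delta^{-1/2})\,Z .$$
Since $\mathbb E\sigma(-y\omega)^2=H_\star+\mathbb E(\sigma(\omega)-\sigma(\rho z))^2$, Lemma A.1(ii) gives $S\nu=1+Kt^2+o(t^2)$. Substituting in (12),
$$\gamma\Big(P-\frac1S\Big)=\Big(1+\frac{K\gamma}S\Big)t^2+\frac{r^2}{St^2}+o(\delta^{-1/2}).\tag{16}$$

The right side is $O(\delta^{-1/2})$. By (13), every solution with an equal or smaller value of $P$ also has $t\asymp\delta^{-1/4}$. Such solutions form a compact set by Lemma A.1(iii), so a minimizer exists and satisfies (16). Minimizing (16) gives $t^4\sim r^2/(S+K\gamma)$, and the formula for $T_{\rm error}$ follows.

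Finally, both tunings have $1-c^2=O(1/\delta)$, so $N(c)=\rho+O(1/\delta)$. By (6),
$$\Delta_\ell=\ell-\sigma\big(\sigma^{-1}(\ell)/T\big)+O(1/\delta).$$
Since $1/\delta=o(|T-1|)$, expanding at $T=1$ completes the proof. ∎
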